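\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=2.4cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathds{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Hh}{H_{\mathrm h}}
\newcommand{\Ih}{I_{\mathrm h}}
\newcommand{\Dh}{D_{\mathrm h}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for soft covering and privacy amplification]
{A Short Proof of the One-Shot Bounds for\\ Quantum Soft Covering and Privacy Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shen, Gao, and Cheng characterized two tasks under trace distance by the hypothesis
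testing divergence: privacy amplification with strongly $2$-universal hashing, and soft
covering with an i.i.d.\ codebook, both for finite-dimensional classical-quantum states.
We derive their four one-shot bounds, with smaller additive terms, from two short lemmas
about a random sample. The direct bounds use a test due to Wilde, whose analysis we reduce
to expanding a single square. The converse bounds use the measurement $N(N+c)^{-1}$, where
$N$ is a sum of tests, and need no independence. Beyond the spectral theorem and basic
properties of positive matrices, the only tool is that inversion reverses the order of
positive definite matrices. The second-order and moderate deviation rates then follow from
the known expansions for hypothesis testing.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The optimal rate of an information-processing task at finite blocklength is often found by
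comparing the task with a binary hypothesis test. To yield the second-order rate, the
comparison has to preserve the error up to a small additive term; a constant factor is
already too much to lose. Shen, Gao, and Cheng \cite{SGC} obtained such a comparison for
two tasks whose error is a trace distance. The purpose of this paper is to give a simpler
proof of their result. Alphabets are finite and Hilbert spaces are finite-dimensional
throughout.

In \emph{privacy amplification against quantum side information} \cite{Ren05}, a strongly
$2$-universal hash function $h$ with $L$ outputs is applied to the register $X$ of a
classical-quantum (c-q) state $\rho_{XE}$. The resulting state $\mathcal R^h(\rho_{XE})$
has error
\begin{equation}\label{eq:errPA}
\Delta^{\mathrm{pa}}_L:=\frac12\,\E_h\Big\|\mathcal R^h(\rho_{XE})
-\frac{\id_Z}{L}\otimes\rho_E\Big\|_1 ,
\end{equation}
and $\ell^\eps(X|E)_\rho$ is the largest $L$ for which this is at most $\eps$. In
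\emph{quantum soft covering}, one has a c-q state
$\rho_{XB}=\sum_x p(x)|x\rangle\langle x|\otimes\rho_x$ and draws codewords
$x_1,\dots,x_M$ independently from $p$. The error is
\begin{equation}\label{eq:errSC}
\Delta^{\mathrm{sc}}_M:=\frac12\,\E\Big\|\frac1M\sum_{m=1}^M\rho_{x_m}-\rho_B\Big\|_1 ,
\end{equation}
and $M^\eps(X:B)_\rho$ is the smallest $M$ for which this is at most $\eps$.

For $0<\eps<1$ and $0<\delta<\min\{\eps,1-\eps\}$, we prove
(Theorems~\ref{theo:PA} and~\ref{theo:SC})
\begin{align*}
\Hh^{1-\eps+\delta}(X|E)_\rho-\log\frac1\delta
&\le\log\ell^\eps(X|E)_\rho\le \Hh^{1-\eps-\delta}(X|E)_\rho+\log\frac4{\delta^2},\\
\Ih^{1-\eps-\delta}(X:B)_\rho-\log\frac4{\delta^2}
&\le\log M^\eps(X:B)_\rho\le \Ih^{1-\eps+\delta}(X:B)_\rho+\log\frac1\delta .
\end{align*}
Here $\Hh$ and $\Ih$ are the conditional hypothesis testing entropy and the hypothesis
testing information. These inequalities imply both one-shot theorems of \cite{SGC} over
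their whole parameter range (Remarks~\ref{rem:PA} and~\ref{rem:SC}). For i.i.d.\ states
they give the second-order and moderate deviation rates
(Propositions~\ref{prop:PA} and~\ref{prop:SC}).

The proof treats a bin of the hash function and a codebook as the same object, a random
sample of the alphabet. Lemma~\ref{lemm:direct} turns a measurement that detects the
sampling error into a hypothesis test, and Lemma~\ref{lemm:converse} turns a hypothesis
test into such a measurement. Each lemma takes a few lines and serves both tasks.

We now compare this with earlier proofs. The direct bounds in \cite{SGC} use pinching, a
three-term decomposition, operator Jensen inequalities, and a limiting argument. The
converse bounds there use a joint convexity theorem for the collision divergence and an
inequality of Beigi and Gohari \cite{BG14}. Both directions also need relations between
one-shot divergences from \cite{TH13}. For privacy amplification, Regula and Tomamichel
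\cite{RT26} removed the pinching and proved a converse for all hash functions. Their route
passes through measured smooth entropies, a variational formula involving the Bures inner
product, and comparisons between divergences. Regula and Cheng \cite{RC26} recast that
direct bound as a testing problem with a quadratic constraint. None of these tools is
needed here.

The closest work is Wilde's direct bound for convex splitting
\cite[Lemma~3.2, Theorem~3.3, Corollary~3.4]{Wil26}, a problem that contains soft covering
as a special case. The test in our Lemma~\ref{lemm:direct} is his, and so is the constant
$1/(16\delta)$: one averages the optimal measurement to obtain an observable $D$, and takes
$T=(D-\delta)_+$, up to normalization. Second-moment bounds for such an observable are also
used for strong converse exponents in \cite{CGLQ26}. Wilde analyzes the test with three
estimates: an operator Bessel inequality for conditional expectations, a Cauchy--Schwarz
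inequality that merges the positions, and a quadratic majorant for $(D-\delta)_+$. In the
c-q setting we replace all three by the positivity of one square, in which the quadratic
terms cancel because $DT=T^2+\delta T$. The computation uses only a variance bound on the
sample, so it applies to hashing without change.

For the converse we add up the tests of the sampled letters and apply the function
$t\mapsto t/(t+c)$ to the sum. A quotient of this shape, formed from states, is the
starting point of the converse in \cite{SGC}. Forming it from tests makes the convexity
theorem and the divergence comparisons unnecessary. Building a measurement from a sum of
tests is a familiar idea, found in the decoder of Hayashi and Nagaoka \cite{HN03} and in
the quantum OR lemma \cite{HLM17}. Converse bounds for convex splitting also appear in
\cite[Section~3.5]{Wil26}; we have not compared Lemma~\ref{lemm:converse} with them and
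claim no priority over them. Our contribution is the short common proof. We do not claim
better constants than those of \cite{RT26,Wil26}.

Section~\ref{sec:notation} fixes notation and proves the two lemmas.
Sections~\ref{sec:PA} and~\ref{sec:SC} apply them to privacy amplification and to soft
covering, and Section~\ref{sec:conclusions} concludes.

\section{Notation and Auxiliary Lemmas}\label{sec:notation}

Logarithms are natural, and a scalar in an operator expression stands for that multiple of
the identity. A \emph{test} is an operator $T$ with $0\le T\le1$. For Hermitian $H$, we
write $H_+$ for its positive part and $\{H>0\}$ for the projection onto the support of
$H_+$. Thus $\|H\|_1=2\Tr H_+-\Tr H$, and $\Tr[HT]\le\Tr H_+$ for all tests $T$, with
equality at $T=\{H>0\}$.

For a state $\rho$, an operator $\sigma\ge0$ whose support contains that of $\rho$, and
$0<\eta<1$, the \emph{hypothesis testing divergence} is
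\[
\Dh^\eta(\rho\|\sigma):=-\log\min\big\{\Tr[\sigma T]:\ 0\le T\le1,\
\Tr[\rho T]\ge1-\eta\big\}.
\]
It is finite and nondecreasing in $\eta$. As in \cite{SGC}, we set
\[
\Hh^\eta(X|B)_\rho:=-\Dh^\eta(\rho_{XB}\|\id_X\otimes\rho_B),\qquad
\Ih^\eta(X:B)_\rho:=\Dh^\eta(\rho_{XB}\|\rho_X\otimes\rho_B).
\]

Fix a c-q state $\rho_{XB}=\sum_{x\in\mathcal X}p(x)|x\rangle\langle x|\otimes\rho_x$. A
\emph{random sample} is a family $(k_x)_{x\in\mathcal X}$ of bounded random variables with
values in $\{0,1,2,\dots\}$ and means $\mu_x:=\E k_x>0$. The variable $k_x$ counts how often
the letter $x$ is picked. The sample gives an unbiased estimate of $\rho_B$, with error
$\Delta$:
\begin{equation}\label{eq:Delta}
\hat\rho:=\sum_x\frac{k_x}{\mu_x}\,p(x)\rho_x,\qquad
\Delta:=\frac12\,\E\|\hat\rho-\rho_B\|_1=\E\Tr(\hat\rho-\rho_B)_+ .
\end{equation}
The last equality holds because $\E\Tr[\hat\rho-\rho_B]=0$. We say that the sample
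satisfies the \emph{variance bound} if
\begin{equation}\label{eq:var}
\E\Big[\Big(\sum_x(k_x-\mu_x)F_x\Big)^2\Big]\le\sum_x\mu_xF_x^2
\qquad\text{for all non-random Hermitian $F_x$ on $B$.}
\end{equation}

The diagonal blocks $T_x:=\langle x|T|x\rangle$ of a test $T$ on $XB$ are tests on $B$.
Conversely, tests $T_x$ on $B$ define the test $T=\sum_x|x\rangle\langle x|\otimes T_x$. We
write
\[
a(T):=\sum_xp(x)\Tr[\rho_xT_x]=\Tr[\rho_{XB}T],\qquad
b(T):=\sum_x\mu_x\Tr[\rho_BT_x].
\]

\begin{lemm}[From a measurement to a test]\label{lemm:direct}
If a random sample satisfies \eqref{eq:var}, then for every $\delta>0$ there is a test $T$
with $a(T)\ge\Delta-\delta$ and $b(T)\le1/(16\delta)$.
\end{lemm}

\begin{proof}
Let $\Pi:=\{\hat\rho-\rho_B>0\}$. Following \cite{Wil26}, define the non-random Hermitian
operators
\[
D_x:=\E\Big[\Big(\frac{k_x}{\mu_x}-1\Big)\Pi\Big],\qquad T_x:=(D_x-\delta)_+ .
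\]
Since $0\le\Pi\le1$, we have $D_x\le\E[k_x/\mu_x]=1$, so $T_x$ is a test. Since
$D_x\le T_x+\delta$,
\[
\Delta=\E\Tr[(\hat\rho-\rho_B)\Pi]=\sum_xp(x)\Tr[\rho_xD_x]\le a(T)+\delta .
\]
Put $K:=\sum_x(k_x-\mu_x)T_x$ and $W:=(2\Pi-1)/4$, so that $\E K=0$ and $W^2=1/16$. Using
$D_xT_x=T_xD_x=T_x^2+\delta T_x$, we get
\[
\E[WK+KW]=\tfrac12\,\E[\Pi K+K\Pi]=\sum_x\mu_x\big(T_x^2+\delta T_x\big).
\]
By \eqref{eq:var}, $\E[K^2]\le\sum_x\mu_xT_x^2$. Therefore
\[
0\le\E\big[(K-W)^2\big]\le\frac1{16}-\delta\sum_x\mu_xT_x .
\]
Taking the trace against $\rho_B$ gives $b(T)\le1/(16\delta)$.
\end{proof}

\begin{lemm}[From a test to a measurement]\label{lemm:converse}
For every random sample and every $\delta>0$, each test $T$ with $a(T)\ge\Delta+\delta$
satisfies $b(T)\ge\delta^2/4$.
\end{lemm}

\begin{proof}
Put $c:=\delta/2$ and $N:=\sum_xk_xT_x$, and consider the test
\[
Q:=N(N+c)^{-1}=1-c(N+c)^{-1},
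\]
which satisfies $Q\le N/c$. If $k_x\neq0$, then $N\ge T_x$. As inversion reverses the order
of positive definite matrices, it follows that
\[
Q\ge1-c(T_x+c)^{-1}=T_x(T_x+c)^{-1}\ge T_x-c\qquad\text{whenever }k_x\ne0.
\]
The last step is the scalar inequality $t\ge t^2-c^2$ for $t\in[0,1]$. Hence
\[
\Delta\ge\E\Tr[(\hat\rho-\rho_B)Q]
\ge\E\sum_x\frac{k_x}{\mu_x}\,p(x)\Tr[\rho_x(T_x-c)]-\frac{\E\Tr[\rho_BN]}{c}
=a(T)-c-\frac{b(T)}c ,
\]
and so $b(T)\ge c(\delta-c)=\delta^2/4$.
\end{proof}

The one-shot theorems need nothing further. For their asymptotic consequences only, we quote
two expansions. Let $D(\rho\|\sigma):=\Tr[\rho(\log\rho-\log\sigma)]$ and
$V(\rho\|\sigma):=\Tr[\rho(\log\rho-\log\sigma)^2]-D(\rho\|\sigma)^2$. For the pair
$(\rho_{XB},\id_X\otimes\rho_B)$ these are denoted $-H(X|B)_\rho$ and $V(X|B)_\rho$. For the
pair $(\rho_{XB},\rho_X\otimes\rho_B)$ they are denoted $I(X:B)_\rho$ and $V(X:B)_\rho$. Let
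$\Phi$ be the standard normal distribution function. A positive sequence $(s_n)$ is
\emph{moderate} if $s_n\to0$ and $ns_n^2\to\infty$.

\begin{lemm}[Known expansions]\label{lemm:exp}
Let $\rho$ be a state whose support lies in that of $\sigma\ge0$, and write
$D=D(\rho\|\sigma)$ and $V=V(\rho\|\sigma)$.
\begin{enumerate}
\item[(i)] \textup{\cite{TH13,Li14}} If $0<\eta<1$ and $\eta_n=\eta+O(n^{-1/2})$, then
\[
\Dh^{\eta_n}(\rho^{\otimes n}\|\sigma^{\otimes n})
=nD+\sqrt{nV}\,\Phi^{-1}(\eta)+O(\log n).
\]
\item[(ii)] \textup{\cite[Theorem~1]{CTT17}} If $(s_n)$ is moderate and
$\eta_n=\e^{-ns_n^2}$, then
\[
\tfrac1n\Dh^{\eta_n}(\rho^{\otimes n}\|\sigma^{\otimes n})=D-\sqrt{2V}\,s_n+o(s_n).
\]
With $1-\eta_n$ in place of $\eta_n$, the square-root term changes sign.
\end{enumerate}
\end{lemm}

\noindent
Rescaling $\sigma$ shifts both sides equally, so its normalization is immaterial. The
divergence in \cite{CTT17} has an extra term $\log(1-\eta)$, which the remainder in (ii)
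absorbs.

\section{Privacy Amplification against Quantum Side Information}\label{sec:PA}

Let $\rho_{XE}=\sum_xp(x)|x\rangle\langle x|\otimes\rho_x$. For each $L\ge1$, fix any
strongly $2$-universal random function $h:\mathcal X\to\{1,\dots,L\}$. This means that
$(h(x),h(x'))$ is uniformly distributed whenever $x\ne x'$. Put
$\mathcal R^h(\rho_{XE}):=\sum_xp(x)|h(x)\rangle\langle h(x)|\otimes\rho_x$ and, with the
error \eqref{eq:errPA},
\[
\ell^\eps(X|E)_\rho:=\sup\{L\ge1:\Delta^{\mathrm{pa}}_L\le\eps\}.
\]
The set contains $L=1$. The bounds below hold for every choice of the hash families, and
hence also for the best choice.

\begin{theo}[One-shot bounds for privacy amplification]\label{theo:PA}
For every c-q state $\rho_{XE}$, strongly $2$-universal hashing, $0<\eps<1$, and
$0<\delta<\min\{\eps,1-\eps\}$,
\[
\Hh^{1-\eps+\delta}(X|E)_\rho-\log\frac1\delta\le\log\ell^\eps(X|E)_\rho
\le\Hh^{1-\eps-\delta}(X|E)_\rho+\log\frac4{\delta^2}.
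\]
\end{theo}

\begin{remark}\label{rem:PA}
The theorem of \cite[Section~3]{SGC} states that, for
$0<c<\delta<\min\{\eps/3,(1-\eps)/2\}$,
\[
\Hh^{1-\eps+3\delta}(X|E)_\rho-\log\frac{\nu^2}{\delta^4}\le\log\ell^\eps(X|E)_\rho
\le\Hh^{1-\eps-2\delta}(X|E)_\rho+\log\kappa,
\]
where $\kappa:=\frac{1+c}{c\delta}\cdot\frac{\eps+c}{\delta-c}$ and $\nu$ counts the
distinct eigenvalues of $\rho_E$. The left inequality follows from Theorem~\ref{theo:PA},
because $\Hh^\eta$ is nonincreasing in $\eta$ and $1/\delta\le\nu^2/\delta^4$. The right one
follows from Theorem~\ref{theo:PA} with $2\delta$ in place of $\delta$, because
$c<\delta<\eps$ gives $\kappa\ge1/\delta^2$.
\end{remark}

\begin{prop}[Asymptotic rates \cite{SGC}]\label{prop:PA}
Let $0<\eps<1$, let $(s_n)$ be moderate, and put $\eps_n:=\e^{-ns_n^2}$. For every c-q state
$\rho_{XE}$ and strongly $2$-universal hashing,
\begin{align*}
\log\ell^\eps(X^n|E^n)_{\rho^{\otimes n}}
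&=nH(X|E)_\rho+\sqrt{nV(X|E)_\rho}\,\Phi^{-1}(\eps)+O(\log n),\\
\tfrac1n\log\ell^{\eps_n}(X^n|E^n)_{\rho^{\otimes n}}
&=H(X|E)_\rho-\sqrt{2V(X|E)_\rho}\,s_n+o(s_n).
\end{align*}
With $1-\eps_n$ in place of $\eps_n$, the last square-root term changes sign.
\end{prop}

\begin{proof}
For the first line, take $\delta=n^{-1/2}$ in Theorem~\ref{theo:PA}, and use
Lemma~\ref{lemm:exp}(i) and $\Phi^{-1}(1-\eps)=-\Phi^{-1}(\eps)$. For the other claims, take
$\delta=\eps_n/2$. The additive terms are then $O(ns_n^2)=o(ns_n)$. Each of $\eps_n\pm\delta$
has the form $\e^{-nt_n^2}$ with $t_n/s_n\to1$, so Lemma~\ref{lemm:exp}(ii) applies.
\end{proof}

To prove Theorem~\ref{theo:PA}, take $B=E$ and use a random bin as the sample. That is, draw
$z$ uniformly from $\{1,\dots,L\}$, independently of $h$, and let $k_x$ be the indicator of
the event $h(x)=z$. Then $\mu_x=1/L$. The operator in \eqref{eq:errPA} is block diagonal, and
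its $z$th block is $(\hat\rho-\rho_E)/L$. Thus
\begin{equation}\label{eq:dictPA}
\Delta=\Delta^{\mathrm{pa}}_L,\qquad b(T)=\frac1L\Tr[(\id_X\otimes\rho_E)T].
\end{equation}

\subsection{Direct Bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{theo:PA}]
For $x\ne x'$ we have $\E[k_xk_{x'}]=1/L^2=\mu_x\mu_{x'}$, so the cross terms in
\eqref{eq:var} vanish. Since $\operatorname{Var}k_x\le\mu_x$, the variance bound holds. We may
assume that $\ell:=\ell^\eps(X|E)_\rho$ is finite. For $L=\ell+1$ we have $\Delta>\eps$, so
Lemma~\ref{lemm:direct} gives a test with $a(T)\ge\eps-\delta$ and, by \eqref{eq:dictPA},
\[
\exp\Hh^{1-\eps+\delta}(X|E)_\rho\le L\,b(T)\le\frac{\ell+1}{16\delta}
\le\frac\ell\delta .\qedhere
\]
\end{proof}

\subsection{Converse Bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{theo:PA}]
Suppose that $\Delta^{\mathrm{pa}}_L\le\eps$, and let $T$ be an optimal test for
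$\Hh^{1-\eps-\delta}(X|E)_\rho$. Then $a(T)\ge\eps+\delta\ge\Delta+\delta$. By
Lemma~\ref{lemm:converse} and \eqref{eq:dictPA},
\[
\frac1L\exp\Hh^{1-\eps-\delta}(X|E)_\rho=b(T)\ge\frac{\delta^2}4 .\qedhere
\]
\end{proof}

\section{Quantum Soft Covering}\label{sec:SC}

Let $\rho_{XB}=\sum_xp(x)|x\rangle\langle x|\otimes\rho_x$. Letters with $p(x)=0$ play no
role, and we discard them. With the error \eqref{eq:errSC}, put
\[
M^\eps(X:B)_\rho:=\inf\{M\ge1:\Delta^{\mathrm{sc}}_M\le\eps\}.
\]

\begin{theo}[One-shot bounds for soft covering]\label{theo:SC}
For every c-q state $\rho_{XB}$, codewords drawn i.i.d.\ from $p$, $0<\eps<1$, and
$0<\delta<\min\{\eps,1-\eps\}$,
\[
\Ih^{1-\eps-\delta}(X:B)_\rho-\log\frac4{\delta^2}\le\log M^\eps(X:B)_\rho
\le\Ih^{1-\eps+\delta}(X:B)_\rho+\log\frac1\delta .
\]
\end{theo}

\begin{remark}\label{rem:SC}
Take $c$, $\delta$, and $\kappa$ as in Remark~\ref{rem:PA}, and let $\nu$ count the distinct
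eigenvalues of $\rho_B$. Since $\Ih^\eta$ is nondecreasing in $\eta$, the same two comparisons
give the theorem of \cite[Section~4]{SGC}:
\[
\Ih^{1-\eps-2\delta}(X:B)_\rho-\log\kappa\le\log M^\eps(X:B)_\rho
\le\Ih^{1-\eps+3\delta}(X:B)_\rho+\log\frac{\nu^2}{\delta^4}.
\]
\end{remark}

\begin{prop}[Asymptotic rates \cite{SGC}]\label{prop:SC}
Let $\eps$, $s_n$, and $\eps_n$ be as in Proposition~\ref{prop:PA}. For every c-q state
$\rho_{XB}$ and i.i.d.\ codebooks,
\begin{align*}
\log M^\eps(X^n:B^n)_{\rho^{\otimes n}}
&=nI(X:B)_\rho-\sqrt{nV(X:B)_\rho}\,\Phi^{-1}(\eps)+O(\log n),\\
\tfrac1n\log M^{\eps_n}(X^n:B^n)_{\rho^{\otimes n}}
&=I(X:B)_\rho+\sqrt{2V(X:B)_\rho}\,s_n+o(s_n).
\end{align*}
With $1-\eps_n$ in place of $\eps_n$, the last square-root term changes sign.
\end{prop}

\begin{proof}
Combine Theorem~\ref{theo:SC} with Lemma~\ref{lemm:exp}, choosing $\delta$ as in the proof of
Proposition~\ref{prop:PA}.
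\end{proof}

To prove Theorem~\ref{theo:SC}, use the codebook as the sample: let $k_x$ be the number of
indices $m$ with $x_m=x$. Then $\mu_x=Mp(x)$ and $\hat\rho=\frac1M\sum_m\rho_{x_m}$, so
\begin{equation}\label{eq:dictSC}
\Delta=\Delta^{\mathrm{sc}}_M,\qquad b(T)=M\Tr[(\rho_X\otimes\rho_B)T].
\end{equation}

\subsection{Direct Bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{theo:SC}]
The variance bound holds because, with $\bar F:=\sum_xp(x)F_x$, the left side of
\eqref{eq:var} is
\[
\E\Big[\Big(\sum_{m=1}^M(F_{x_m}-\bar F)\Big)^2\Big]=\sum_x\mu_xF_x^2-M\bar F^2 .
\]
Write $J:=\Ih^{1-\eps+\delta}(X:B)_\rho$. If $\Delta^{\mathrm{sc}}_M>\eps$, then
Lemma~\ref{lemm:direct} gives a test with $a(T)\ge\eps-\delta$ and, by \eqref{eq:dictSC},
$M\e^{-J}\le b(T)\le1/(16\delta)$. Every integer $M>\e^J/(16\delta)$ therefore has error at
most $\eps$. Since $J\ge0$ and $\delta<1/2$,
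\[
M^\eps(X:B)_\rho\le1+\frac{\e^J}{16\delta}\le\frac{\e^J}{\delta}.\qedhere
\]
\end{proof}

\subsection{Converse Bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{theo:SC}]
Suppose that $\Delta^{\mathrm{sc}}_M\le\eps$, and let $T$ be an optimal test for
$\Ih^{1-\eps-\delta}(X:B)_\rho$. Then $a(T)\ge\eps+\delta\ge\Delta+\delta$. By
Lemma~\ref{lemm:converse} and \eqref{eq:dictSC},
\[
M\exp\big(-\Ih^{1-\eps-\delta}(X:B)_\rho\big)=b(T)\ge\frac{\delta^2}4 .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The one-shot bounds of \cite{SGC} depend only on the first two moments of a random sample.
The converse uses its means. It therefore applies to arbitrary hash functions, a generality
already reached in \cite{RT26}, and to arbitrarily correlated codewords with marginal $p$. The
direct bound uses the variance bound \eqref{eq:var} as well. For this it is enough that
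distinct inputs collide with probability exactly $1/L$, or that the codewords are pairwise
independent with marginal $p$. The additive terms in the two directions differ, and the
argument does not determine the coefficient of $\log n$ in the expansions.

\end{document}
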